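# Ordinal Mind Change Complexity of Unions of Language Classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Unions of up to $n$ pattern languages can be identified with mind change bound $\omega^n$ from positive data, and with bound at most $\omega\cdot n$ from positive and negative data. This paper asks for the general law behind these two ordinals. A family is measured by an effective ordinal bound on its elasticity. For all constructive limit ordinals, we determine the exact worst-case mind change complexity of unions, whether the languages come from one family or from several.

With negative data, the answer is the natural sum of the given ordinals. With positive data only, it is a computable function of these ordinals that involves Ramsey numbers. For two families with bounds $\omega^\beta\cdot a$ and $\omega^\gamma\cdot b$, where $\beta,\gamma\ge1$, it is exactly
$$\omega^{\beta\oplus\gamma}\cdot\bigl(R(a+1,b+1)-1\bigr).$$
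The upper bounds are achieved by computable learners with computable counters. The lower bounds hold for arbitrary learners.

*Key words:* Inductive inference, mind change complexity, finite elasticity, Ramsey numbers

## 1 Introduction

Suppose that examples from several languages reach a learner mixed together, and that the learner must identify their union. For Angluin's pattern languages [3], the cost of mixing has been measured with the ordinal counters of Freivalds and Smith [8]. Jain and Sharma [11] obtained the bound $\omega^n$ for identifying unions of up to $n$ pattern languages from texts. Ambainis, Jain and Sharma [2] obtained $\omega\cdot(n-1)$ for informants, and proposed reading the difference as a measure of the help given by negative data. They also showed that certain families of finite elasticity have ordinal bounds, while pointing out that their method names no explicit ordinal.

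This suggests a question. *What replaces these two bounds when the pattern languages are replaced by families of arbitrary transfinite complexity?*

The mind change complexity of the original family cannot be the parameter. Consider the set $E$ of even numbers, the set $O$ of odd numbers, and the sets $L_m=\{2m\}\cup\{1,3,\dots,2m+1\}$. A learner that counts the distinct even numbers in its input identifies this family with two mind changes. But the pairwise unions include the ascending chain $E\cup L_m$ and its union $E\cup O$, so by Gold's argument [9] they cannot be identified from texts.

The property that survives unions is finite elasticity, as Wright [16,14] proved using Ramsey's theorem. We therefore measure a family by an ordinal $\alpha$ from which one can count down whenever an example falls outside some language consistent with the earlier examples. When this can be done effectively, we call the family *effectively $\alpha$-elastic*. The pattern languages are effectively $\omega$-elastic, and the subgroups of $\mathbb Z^d$ are effectively $\omega\cdot d$-elastic.

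We answer the question exactly for all constructive limit ordinals. Some values of the worst-case complexity follow.

| Union of | Elasticity bound | Texts | Informants |
|---|---|---|---|
| $n$ languages from one family | $\omega$ | $\omega^n$ | $\omega\cdot n$ |
| $n$ languages from one family | $\omega^d$ | $\omega^{dn}$ | $\omega^d\cdot n$ |
| $n$ languages from one family | $\omega\cdot2$ | $\omega^n\cdot(n+1)$ | $\omega\cdot 2n$ |
| one from each of two families | $\omega\cdot2$ | $\omega^2\cdot5$ | $\omega\cdot4$ |
| one from each of two families | $\omega\cdot3$ | $\omega^2\cdot17$ | $\omega\cdot6$ |

The constants $5$ and $17$ are $R(3,3)-1$ and $R(4,4)-1$. To evaluate the next entry, for two families with bound $\omega\cdot4$, is to evaluate $R(5,5)$. So the Ramsey numbers implicit in Wright's proof count mind changes that no learner can avoid.

Several earlier results are close to ours. Jain and Sharma [12] extended the bounds $\omega^n$ and $\omega\cdot n$ to formal systems satisfying an effective bounded form of finite thickness. De Brecht and Yamamoto [6] derived mind change bounds from closure operators and order types, and our learner for texts is of their kind. The closest work is that of Akama [1]. He introduced an order type for classes of finite elasticity, which is our measure apart from effectiveness and conventions about the first and last example. He adapted Wright's argument to give a Ramsey number upper bound for the order type of a union. To our knowledge, the exact transfinite values, the computable counters attaining them, and the matching lower bounds on mind changes are new.

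On the combinatorial side, Blass and Gurevich [4] proved that the natural product is the sharp bound on the height of a transitive relation covered by well-founded relations. The entry $\omega^2\cdot5$ shows that this law fails for elasticity. Causey and Doebele [5] proved a structure theorem for colorings of pairs in well-founded trees, in which colors are governed by a factorization of the rank. The coloring inside one layer of our lower bound is of that kind. Our proofs use neither theorem.

Section 3 determines the complexity for texts, Section 4 evaluates it, and Section 5 treats informants.

## 2 Preliminaries

We write $N$ for the natural numbers and $[n]$ for $\{1,\dots,n\}$. Texts, informants, indexed families and identification in the limit are as in [2]. Learners output grammars in an acceptable programming system. The empty sequence is $\Lambda$.

All ordinals are countable. The *natural sum* $\oplus$ adds Cantor normal forms coefficient by coefficient. We use three of its standard properties.

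**(N1)** It is strictly increasing in each argument, and the ordinals below $\omega^\beta$ are closed under it.

**(N2)** An ordinal is the natural sum of only finitely many $n$-tuples. They can be listed from its normal form.

**(N3)** If $\eta\le\beta_1\oplus\dots\oplus\beta_n$, then $\eta=\beta'_1\oplus\dots\oplus\beta'_n$ for some $\beta'_i\le\beta_i$.

For (N3), take the largest power of $\omega$ at which the two sides differ. Keep the higher terms of each $\beta_i$, discard the lower terms, and reduce the coefficients of this power to the required total. Then give all lower terms of $\eta$ to one summand whose coefficient was reduced.

To compute with ordinals, fix a recursive well-ordering of some type $\kappa\ge1$. An ordinal below $\omega^{\omega^\kappa}$ is represented by its normal form, with every exponent again in normal form, and with the exponents of those given as elements of the well-ordering. Comparison, sum, product and natural sum are then computable. A suitable choice of well-ordering covers any given constructive ordinal.

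Effective transfinite recursion [15] translates this representation into Kleene's notations, computably and preserving order. At a limit $\lambda$, one uses the successive maxima in an enumeration of the ordinals below $\lambda$. An ordinal used as a subscript stands for the resulting notation.

**Definition 1** [8,2] A *mind change counter* for a learner $\mathbf M$ is an ordinal-valued function $\mathbf F$ on finite input sequences. It never increases when the input is extended, and it decreases whenever $\mathbf M$ replaces one conjecture by another on data for a language of the class being learned.

A class is in $\mathbf{TxtEx}_\alpha$ if it is identified from texts by a computable learner with a computable counter satisfying $\mathbf F(\Lambda)=\alpha$. It *requires $\alpha$ from texts* if $\mathbf F(\Lambda)\ge\alpha$ for every learner and counter identifying it from texts, computable or not. The corresponding notions for informants are $\mathbf{InfEx}_\alpha$ and *requires $\alpha$ from informants*.

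Lower bounds in this sense do not depend on a choice of notations.

**Definition 2** Let $\mathcal L$ be a class of languages.

(a) The *closure* $\mathrm{cl}_{\mathcal L}(D)$ of a finite set $D$ is the intersection of the members of $\mathcal L$ that contain $D$. It is $N$ if there are none.

(b) An *elasticity counter* for $\mathcal L$ is an ordinal-valued function $\rho$ on finite sets such that $\rho(D\cup\{w\})\le\rho(D)$, with strict inequality whenever $w\notin\mathrm{cl}_{\mathcal L}(D)$.

(c) $\mathcal L$ is *$\alpha$-elastic* if it has an elasticity counter with $\rho(\emptyset)=\alpha$.

(d) $\mathcal L$ is *effectively $\alpha$-elastic* if it is an indexed family, the relation $x\in\mathrm{cl}_{\mathcal L}(D)$ is decidable, and such a counter can be chosen computable.

A class has finite elasticity exactly when its closures contain no infinite ascending chain. In that case the rank of $\mathrm{cl}_{\mathcal L}(D)$ under reverse inclusion is a counter. So a class has finite elasticity if and only if it is $\alpha$-elastic for some $\alpha$.

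For the pattern languages, put $\rho(\emptyset)=\omega$, and for nonempty $D$ let $\rho(D)$ count the canonical patterns whose languages contain $D$. For the subgroups of $\mathbb Z^d$, put $\rho(D)=\omega\cdot r+(t-1)$, where $\mathbb Z^d/\langle D\rangle$ has rank $r$ and a torsion subgroup of order $t$.

Some effectiveness assumption is needed for computable learners. Every family of finite thickness is $\omega$-elastic, yet no single notation bounds the mind changes for all indexed families of finite thickness [2, Theorem 31].

**Proposition 3** (cf. [6]) *Every effectively $\alpha$-elastic family is in $\mathbf{TxtEx}_\alpha$.*

PROOF. The learner keeps a finite set $D$, initially empty. It conjectures $\mathrm{cl}(D)$ and sets its counter to $\rho(D)$. It adds an example to $D$ only if the example lies outside $\mathrm{cl}(D)$. Each addition lowers the counter, so $D$ stabilizes. On a text for a member $L$ of the family we always have $\mathrm{cl}(D)\subseteq L$, and the final closure contains every example. □

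The next definition covers both unions from one family and unions from several.

**Definition 4** Let $f:[n]\to[k]$ be onto. For nonempty classes $\mathcal L_1,\dots,\mathcal L_k$, put
$$\mathcal U_f=\{L_1\cup\dots\cup L_n\mid L_i\in\mathcal L_{f(i)}\text{ for all }i\in[n]\}.$$

For $k=1$ this is the class $\mathcal L^n$ of unions of up to $n$ members of one family. When $f$ is the identity, one language is taken from each family. We fix $f$, call the elements of $[n]$ *colors*, and write $\vec\alpha=(\alpha_1,\dots,\alpha_k)$ for a tuple of nonzero ordinals.

## 3 Ordinal Mind Change Complexity of Unions from Texts

The complexity will be the optimum of a problem about finite colored graphs.

**Definition 5** A *diagram* $G$ consists of vertices $1,\dots,m$, where $m\ge0$, a color $c(u,v)\in[n]$ for each pair $u<v$, and ordinal *labels* $\beta_1(v),\dots,\beta_n(v)$ at each vertex. The *degrees*
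$$\gamma(v)=\beta_1(v)\oplus\dots\oplus\beta_n(v)$$
must satisfy $\gamma(1)\ge\dots\ge\gamma(m)$.

(a) The *value* of $G$ is $|G|=\omega^{\gamma(1)}+\dots+\omega^{\gamma(m)}$.

(b) For $e\in[k]$, an *$e$-chain* is a possibly empty sequence $Q=(v_1,i_1)\cdots(v_t,i_t)$ such that $v_1<\dots<v_t$, every $f(i_j)$ equals $e$, and $c(v_j,v_{j'})=i_j$ whenever $j<j'$. Its *weight* is
$$\mathrm{wt}(Q)=\omega^{\beta_{i_1}(v_1)}+\dots+\omega^{\beta_{i_t}(v_t)}.$$

(c) $G$ is *admissible for $\vec\alpha$* if, for each $e$, every $e$-chain has weight at most $\alpha_e$.

(d) $\Psi_f(\vec\alpha)$ is the supremum of the values of admissible diagrams.

**Theorem 6** *The supremum $\Psi_f(\vec\alpha)$ is attained, and it is computable from $\vec\alpha$. If each $\mathcal L_e$ is effectively $\alpha_e$-elastic, then $\mathcal U_f$ is effectively $\Psi_f(\vec\alpha)$-elastic. In particular,*
$$\mathcal U_f\in\mathbf{TxtEx}_{\Psi_f(\vec\alpha)}.$$

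PROOF. Let $\mathrm{cl}_e$ and $\rho_e$ be the closure and the counter of $\mathcal L_e$. We build a counter for $\mathcal U_f$ by solving the same optimization problem relative to the data.

A *diagram over* a finite set $D$ is a diagram together with a color $c(v,x)$ for each vertex $v$ and each $x\in D$. The elements of $D$ are regarded as distinct from the vertices. A chain *fits* $E\subseteq D$ if $c(v,x)=i$ for each of its entries $(v,i)$ and each $x\in E$. The diagram is *admissible over $D$* if
$$\mathrm{wt}(Q)\le\rho_e(E)\quad\text{whenever an $e$-chain $Q$ fits $E\subseteq D$.}\tag{1}$$
Deleting vertices or lowering labels preserves (1).

Let $V(D)$ be the set of values of diagrams admissible over $D$. Thus $\sup V(\emptyset)=\Psi_f(\vec\alpha)$. The next two lemmas hold for arbitrary ordinal-valued functions $\rho_e$.

**Lemma 7** *$V(D)$ is closed downward.*

PROOF. Let $G$ be admissible over $D$, and let $\delta<|G|$. Comparing normal forms gives a vertex $v$ and an $r\ge0$ with
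$$\delta=\omega^{\gamma(1)}+\dots+\omega^{\gamma(v-1)}+\omega^{\eta_1}+\dots+\omega^{\eta_r},\qquad \gamma(v)>\eta_1\ge\dots\ge\eta_r.$$
Delete $v$ and all later vertices. If $r=0$, this suffices.

Otherwise append vertices $u_1,\dots,u_r$ of degrees $\eta_1,\dots,\eta_r$. By (N3), their labels can be chosen so that $\beta_i(v)\ge\beta_i(u_1)\ge\dots\ge\beta_i(u_r)$ for every $i$. Fix a color $i$ with $\beta_i(u_1)<\beta_i(v)$, and give it to all pairs of new vertices. Each new vertex inherits the colors that joined $v$ to the earlier vertices and to $D$.

Consider an $e$-chain $Q_0Q_1$ that fits $E$, where $Q_0$ uses old vertices and the nonempty part $Q_1$ uses new ones. Let $(u,i')$ be its last entry. Then $Q_0(v,i')$ is an $e$-chain of $G$ that fits $E$. If $Q_1$ has only one entry, this proves (1).

If $Q_1$ has more entries, all but the last carry the color $i$. So $Q_0(v,i)$ is also an $e$-chain of $G$ that fits $E$. Moreover,
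$$\mathrm{wt}(Q_1)=\zeta+\omega^{\beta_{i'}(u)}\quad\text{with}\quad\zeta<\omega^{\beta_i(v)}.$$
If $\beta_{i'}(u)<\beta_i(v)$, this weight is below $\omega^{\beta_i(v)}$. Otherwise it equals $\omega^{\beta_{i'}(u)}$, which is at most $\omega^{\beta_{i'}(v)}$. In both cases (1) follows from the admissibility of $G$. □

**Lemma 8** *If $\delta$ is a limit ordinal and $V(D)$ contains every ordinal below $\delta$, then $\delta\in V(D)$.*

PROOF. Split off the last term of the normal form, written without coefficients, to get $\delta=\delta_0+\omega^\gamma$ with $\gamma>0$. Let $\delta_0$ have $m$ terms. By (N2), only finitely many diagrams over $D$ have value $\delta_0$.

*Case 1: $\gamma=\eta+1$.* For every $r$ there is an admissible diagram of value $\delta_0+\omega^\eta\cdot r$. It consists of a diagram of value $\delta_0$ followed by $r$ vertices of degree $\eta$. The *type* of one of these vertices comprises its labels and its colors to the first $m$ vertices and to $D$. By (N2), there are finitely many types.

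By the pigeonhole principle and the finite Ramsey theorem, there are a diagram $G_0$ of value $\delta_0$, a type, and a color $i$ with the following property. For every $r$, appending to $G_0$ a sequence of $r$ vertices of this type, joined to one another in color $i$, gives an admissible diagram.

Append instead a single vertex $u$ of this type, and raise its $i$th label from $\beta$ to $\beta+1$. The result has value $\delta$. Only chains of the form $Q_0(u,i)$ need checking. If such an $e$-chain fits $E$, the diagram with $r$ copies gives
$$\mathrm{wt}(Q_0)+\omega^\beta\cdot r\le\rho_e(E).$$
Taking the supremum over $r$ gives (1).

*Case 2: $\gamma$ is a limit.* Take $\eta_0<\eta_1<\cdots$ with supremum $\gamma$, and admissible diagrams of values $\delta_0+\omega^{\eta_r}$. After passing to a subsequence, these diagrams differ only in the labels of the last vertex, and each of those $n$ labels is nondecreasing in $r$.

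Replace each of these labels by its supremum. The inequalities (1) persist, because $\zeta+\omega^\beta$ is continuous in $\beta$. The natural sum of the new labels is at least $\gamma$. By (N3) we may lower them until it equals $\gamma$. This gives an admissible diagram of value $\delta$. □

The empty diagram shows that $0\in V(D)$. Chains of length one give $\omega^{\beta_i(v)}\le\alpha_{f(i)}$. Hence degrees are at most the natural sum of the leading exponents of the $\alpha_{f(i)}$, and $V(D)$ is bounded below $\omega^{\omega^\kappa}$. By Lemmas 7 and 8, there is an ordinal $\Phi(D)$ with
$$V(D)=\{\delta\mid\delta\le\Phi(D)\}.$$

Membership in $V(D)$ is decidable: by (N2), we can list all diagrams over $D$ of a given value and test (1) for each. So $\Phi(D)$ can be computed by searching for the unique $\delta$ with $\delta\in V(D)$ and $\delta+1\notin V(D)$. Taking $D=\emptyset$ proves the first assertion of the theorem.

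**Lemma 9** *$\Phi$ is an elasticity counter for $\mathcal U_f$.*

PROOF. Restricting the colors to $D$ shows that $V(D\cup\{w\})\subseteq V(D)$.

Suppose that $w\notin\mathrm{cl}_{\mathcal U_f}(D)$. Choose $L_i\in\mathcal L_{f(i)}$ whose union contains $D$ and omits $w$. Let $G$ be admissible over $D\cup\{w\}$, with value $\Phi(D\cup\{w\})$. Turn the point $w$ into a new last vertex with all labels zero. Keep the colors $c(v,w)$, and for $x\in D$ let $c(w,x)$ be some $i$ with $x\in L_i$. This is a diagram over $D$ of value $|G|+1$.

Chains that avoid $w$ satisfy (1) already. Suppose that an $e$-chain $Q_0(w,i)$ fits $E\subseteq D$. Then $E\subseteq L_i\in\mathcal L_e$, so $w\notin\mathrm{cl}_e(E)$. Also, $Q_0$ fits $E\cup\{w\}$ in $G$. Therefore
$$\mathrm{wt}(Q_0(w,i))=\mathrm{wt}(Q_0)+1\le\rho_e(E\cup\{w\})+1\le\rho_e(E).$$
The new diagram is admissible, and so $\Phi(D)>\Phi(D\cup\{w\})$. □

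Finally, $\mathcal U_f$ is an indexed family, and its closure is decidable. Indeed, $x\notin\mathrm{cl}_{\mathcal U_f}(D)$ if and only if $D$ can be split into possibly empty parts $D_1,\dots,D_n$ with $x\notin\mathrm{cl}_{f(i)}(D_i)$ for all $i$. Proposition 3 completes the proof of the theorem. □

An elasticity bound can be far larger than the number of mind changes actually needed. The next theorem shows that here, in the worst case, nothing is lost.

**Theorem 10** *Let $\alpha_1,\dots,\alpha_k$ be constructive limit ordinals. There are effectively $\alpha_e$-elastic families $\mathcal L_e$ such that $\mathcal U_f$ requires $\Psi_f(\vec\alpha)$ from texts.*

PROOF. Take an admissible diagram $G$ with vertices $1,\dots,m$ and value $\delta=\Psi_f(\vec\alpha)$.

First, $\delta$ is a limit ordinal. It is nonzero, since one vertex with zero labels is admissible. Suppose that $\gamma(m)=0$, and append a copy of the vertex $m$, joined to $m$ in any color. An $e$-chain through both copies has weight $\zeta+2$, where $\zeta+1\le\alpha_e$. Since $\alpha_e$ is a limit, the larger diagram is admissible. This contradicts the choice of $G$.

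We now construct a well-ordering of type $\delta$ whose nonempty final segments all belong to $\mathcal U_f$. For each vertex $v$, write
$$\gamma(v)=\omega^{\epsilon_l}+\dots+\omega^{\epsilon_1},\qquad\epsilon_1\le\dots\le\epsilon_l,$$
where $l=l_v\ge0$. Put $\Theta_j=\omega^{\omega^{\epsilon_j}}$. The *layer* $X_v$ is a copy of $\Theta_1\times\dots\times\Theta_l$, ordered lexicographically with the first coordinate most significant. Its order type is $\Theta_l\cdots\Theta_1=\omega^{\gamma(v)}$.

The ordered sum $X=X_1+\dots+X_m$ has type $\delta$. Identify $X$ with $N$ by a recursive bijection. Comparisons and minima of points will always refer to the order of $X$.

Since $\gamma(v)$ is the natural sum of the labels at $v$, the coordinates of $X_v$ can be partitioned into sets $J_1(v),\dots,J_n(v)$ such that the lexicographic product of the $\Theta_j$ with $j\in J_i(v)$ has type $\omega^{\beta_i(v)}$.

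A *prefix* in layer $v$ is an initial segment $s$ of a tuple in $X_v$, of any length from $0$ to $l_v$. Let $B_i(v,s)$ consist of those $y\in X_v$ that either extend $s$, or first differ from $s$ at a coordinate $j\in J_i(v)$ with $y_j>s_j$. Put
$$A_i(v,s)=B_i(v,s)\cup\bigcup\{X_u\mid u>v,\ c(v,u)=i\}.$$
Let $\mathcal L_e$ consist of all $A_i(v,s)$ with $f(i)=e$. This is an indexed family. For $x\in X_v$ we have
$$A_1(v,x)\cup\dots\cup A_n(v,x)=\{y\in X\mid y\ge x\}.\tag{2}$$

To bound the elasticity, we first look inside one layer $v$ and omit $v$ from the notation. Given a prefix $s$, pad it with zeros and keep only its coordinates in $J_i$. Let $h_i(s)<\omega^{\beta_i(v)}$ be the position of the resulting tuple in the lexicographic product. The function $h_i$ is computable by ordinal arithmetic. If $t$ is a prefix of $s$, then
$$B_i(s)\subseteq B_i(t)\quad\text{and}\quad h_i(t)\le h_i(s).\tag{3}$$
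For finite nonempty $Y\subseteq X_v$, let $s_i(Y)$ be the longest prefix $s$ of $\min Y$ with $Y\subseteq B_i(s)$. It exists because the empty prefix qualifies.

**Lemma 11** *If $Y\subseteq B_i(t)$, then $B_i(s_i(Y))\subseteq B_i(t)$. Moreover, either $t$ is a prefix of $s_i(Y)$, or $h_i(t)<h_i(s_i(Y))$.*

PROOF. Let $z=\min Y$. If $z$ extends $t$, then $t$ is a prefix of $s_i(Y)$, and (3) applies.

Otherwise $z$ first differs from $t$ at some $j\in J_i$, with $z_j>t_j$. Let $s$ be the prefix of $z$ of length $j$. Then $B_i(s)\subseteq B_i(t)$ and $h_i(t)<h_i(s)$.

Let $y\in Y$. If $y$ differs from $t$ before coordinate $j$, then $y\in B_i(s)$, since $s$ and $t$ agree there. If it does not, then $y\ge z$ gives $y_j\ge z_j$, and again $y\in B_i(s)$. Hence $s$ is a prefix of $s_i(Y)$, and (3) finishes the proof. □

**Lemma 12** *$\mathcal L_e$ is effectively $\alpha_e$-elastic.*

PROOF. For finite nonempty $D$, let $S$ be the set of vertices whose layers meet $D$. Put $v=\min S$ and $Y=D\cap X_v$. Call a pair $(u,i)$ *alive* if $f(i)=e$, $u\le v$, and $c(u,u')=i$ for all $u'\in S$ with $u'>u$. Let $I$ be the set of colors $i$ for which $(v,i)$ is alive, and write $s_i=s_i(Y)$.

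The members of $\mathcal L_e$ that contain $D$ are the sets $A_i(u,t)$ such that $(u,i)$ is alive and, if $u=v$, also $Y\subseteq B_i(v,t)$. By Lemma 11,
$$\mathrm{cl}_e(D)=\bigcap_{i\in I}A_i(v,s_i)\ \cap\bigcap_{\substack{(u,i)\text{ alive}\\u<v}}\ \bigcap_t A_i(u,t).\tag{4}$$
The set $\bigcap_tB_i(u,t)$ is empty if $l_u>0$, and is the singleton $X_u$ if $l_u=0$. So each $\bigcap_t A_i(u,t)$ is a union of layers. It follows that (4) is uniformly decidable, and that $\mathrm{cl}_e(\emptyset)$ is decidable too.

Let $g^+(D)$ be the largest weight of an $e$-chain of alive pairs. Let $g(D)$ be the largest weight of such a chain that avoids $v$. Define
$$\xi(D)=g(D)+\bigoplus_{i\in I}h_i(s_i).$$
A chain counted in $g(D)$ remains an $e$-chain when $(v,i)$ is appended, for any $i$ with $f(i)=e$. The appended pair is alive if $i\in I$. When $I\ne\emptyset$, (N1) shows that the natural sum in $\xi(D)$ is below $\max_{i\in I}\omega^{\beta_i(v)}$. Whether or not $I$ is empty, admissibility therefore gives
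$$\xi(D)\le g^+(D)\quad\text{and}\quad\xi(D)<\alpha_e.$$

Let $D'=D\cup\{w\}$, and mark the objects belonging to $D'$ with primes. Every pair alive for $D'$ is alive for $D$. If $v'<v$, then
$$\xi(D')\le g^+(D')\le g(D)\le\xi(D).$$
If $v'=v$, then $g(D')\le g(D)$ and $I'\subseteq I$. Also $h_i(s'_i)\le h_i(s_i)$, by Lemma 11 and (3). Thus $\xi(D')\le\xi(D)$ in both cases.

A finite correction supplies the strict decreases. Put $b=1+n\max_u l_u$ and $K=bm$, and let
$$\tau(D)=b\,(m-|S|)+\sum_{i\in I}|s_i|<K.$$
Define $\rho(\emptyset)=\alpha_e$ and, for nonempty $D$,
$$\rho(D)=K\cdot\xi(D)+\tau(D).$$
The finite factor is on the left, so $\rho$ orders the pairs $(\xi,\tau)$ lexicographically. Since $\alpha_e$ is a limit, $K\cdot\alpha_e=\alpha_e$. Hence $\rho(D)<\alpha_e$ for nonempty $D$.

If $S'\ne S$, then $\tau$ decreases, and so does $\rho$. Suppose that $S'=S$, so that the alive pairs are unchanged. By Lemma 11, one of the following holds.

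- For some $i\in I$ we have $h_i(s'_i)<h_i(s_i)$. Then $\xi$ decreases, and so does $\rho$.
- For every $i\in I$, $s'_i$ is a prefix of $s_i$, and at least one of these prefixes is proper. Then $\tau$ decreases, and so does $\rho$.
- For every $i\in I$ we have $s'_i=s_i$. Then $\rho$ is unchanged, and (4) gives $w\in\mathrm{cl}_e(D')=\mathrm{cl}_e(D)$.

So $\rho$ is a computable elasticity counter. □

It remains to count mind changes, which we do by the usual accumulation argument (cf. [13]). For $\xi<\delta$, let $T_\xi$ be the final segment of $X$ that begins at position $\xi$. By (2), $T_\xi\in\mathcal U_f$.

Let $\mathbf M$ identify $\mathcal U_f$ with counter $\mathbf F$. We show by induction that $\mathbf F(\sigma)\ge\xi$ whenever the examples in $\sigma$ lie in $T_\xi$ and $\mathbf M(\sigma)$ is a grammar for $T_\xi$. Given $\eta<\xi$, extend $\sigma$ to a text for the strictly larger language $T_\eta$. At some longer initial segment $\sigma'$, the learner outputs a grammar for $T_\eta$. It has changed its mind, so $\mathbf F(\sigma)>\mathbf F(\sigma')\ge\eta$. This proves the claim.

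Such a $\sigma$ exists for every $\xi<\delta$. As $\delta$ is a limit, $\mathbf F(\Lambda)\ge\delta$. □

## 4 Ordinal Complexity and Ramsey Numbers

For limit ordinals, Theorems 6 and 10 show that $\Psi_f(\vec\alpha)$ is the *worst-case complexity from texts*: it always suffices, and it is sometimes required. We now evaluate it.

Chains depend only on the coloring of a diagram. For positive integers $a_1,\dots,a_k$, let $r_f(\vec a)$ be the largest $m$ such that the pairs of $[m]$ have an $n$-coloring with no $e$-chain of length $a_e+1$, for any $e$. This number is finite by Ramsey's theorem.

**Theorem 13** *Let the normal form of $\alpha_e$ have leading term $\omega^{\beta_e}\cdot a_e$, and put $\gamma=\beta_{f(1)}\oplus\dots\oplus\beta_{f(n)}$. Then $\Psi_f(\vec\alpha)$ has leading term $\omega^\gamma\cdot r_f(\vec a)$. If $\alpha_e=\omega^{\beta_e}\cdot a_e$ for all $e$, then*
$$\Psi_f(\vec\alpha)=\omega^\gamma\cdot r_f(\vec a).$$

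PROOF. Write $r=r_f(\vec a)$. Take a coloring that witnesses $r$, and give every vertex the labels $\beta_{f(1)},\dots,\beta_{f(n)}$. This diagram is admissible and has value $\omega^\gamma\cdot r$.

In any admissible diagram, chains of length one give $\beta_i(v)\le\beta_{f(i)}$. So every degree is at most $\gamma$, and by (N1) a vertex of degree $\gamma$ has all its labels maximal. An $e$-chain through $a_e+1$ such vertices would have weight $\omega^{\beta_e}\cdot(a_e+1)>\alpha_e$. Hence at most $r$ vertices have degree $\gamma$. Since $\Psi_f(\vec\alpha)$ is attained, the first assertion follows.

Suppose that an admissible diagram has value above $\omega^\gamma\cdot r$. Then its first $r$ vertices have degree $\gamma$, and it has a further vertex. For some $e$, its first $r+1$ vertices contain an $e$-chain of length $a_e+1$. The first $a_e$ entries contribute $\omega^{\beta_e}\cdot a_e$ to the weight, and the last contributes at least $1$. Thus $\alpha_e>\omega^{\beta_e}\cdot a_e$. This proves the second assertion. □

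Let $R(b_1,\dots,b_n)$ be the least $m$ such that every $n$-coloring of the pairs of $[m]$ has, for some $i$, a clique of size $b_i$ in color $i$.

**Corollary 14** *Let $\beta_1,\dots,\beta_n\ge1$. Take one language from each of $n$ families, the $i$th being effectively $\omega^{\beta_i}\cdot a_i$-elastic. The worst-case complexity of the unions from texts is exactly*
$$\omega^{\beta_1\oplus\dots\oplus\beta_n}\cdot\bigl(R(a_1+1,\dots,a_n+1)-1\bigr).$$

PROOF. When $f$ is the identity, the $i$-chains are the cliques of color $i$. □

The last two text entries of the table follow from $R(3,3)=6$ and $R(4,4)=18$ [10].

When $k=1$, the vertex sets of chains are the *min-homogeneous* sets, in which the color of a pair depends only on its smaller element. Let $P_n(a)$ be the largest $m$ such that the pairs of $[m]$ have an $n$-coloring with no min-homogeneous set of size $a+1$.

**Corollary 15** *Let $\beta\ge1$ and $n\ge2$. Over effectively $\omega^\beta\cdot a$-elastic families $\mathcal L$, the worst-case complexity of $\mathcal L^n$ from texts is exactly*
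$$\omega^{\beta\oplus\dots\oplus\beta}\cdot P_n(a),$$
*with $n$ summands in the exponent. Here $P_n(1)=1$, $P_n(2)=n+1$, and*
$$\lfloor n^{a/2-1}\rfloor\le P_n(a)\le1+n+\dots+n^{a-1}.$$

PROOF. The formula is the case $k=1$ of Theorem 13. Every pair is min-homogeneous, so $P_n(1)=1$.

For $a\ge2$, classify the later vertices by their color to the first vertex. No class contains a min-homogeneous set of size $a$. Hence $P_n(a)\le1+nP_n(a-1)$, which gives the upper bound. The coloring $c(u,v)=v-1$ on $[n+1]$ attains it for $a=2$.

For the lower bound we use Erdős's random coloring [7]. A given set of size $a+1$ is min-homogeneous with probability $n^{-\binom a2}$. If $m\le n^{a/2-1}$, the number of such sets is at most $m^{a+1}\le n^{\binom a2-1}$. So some coloring has none. □

Thus the worst-case coefficient grows exponentially with $a$, even for unions of two languages from a single family.

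## 5 Ordinal Complexity and Negative Data

A negative example can refute a particular way of distributing the positive examples among the $n$ languages. A learner can therefore examine the distributions one at a time, and the Ramsey numbers disappear. Part (a) below extends the elimination of candidates used in [2, Theorem 16].

**Theorem 16** *Let $\alpha_1,\dots,\alpha_k$ be constructive limit ordinals, and put $\theta=\alpha_{f(1)}\oplus\dots\oplus\alpha_{f(n)}$.*

*(a) If each $\mathcal L_e$ is effectively $\alpha_e$-elastic, then $\mathcal U_f\in\mathbf{InfEx}_\theta$.*

*(b) There are effectively $\alpha_e$-elastic families for which $\mathcal U_f$ requires $\theta$ from informants.*

PROOF. (a) The learner keeps a finite list of tuples $(D_1,\dots,D_n)$ of finite sets. Initially the list contains only $(\emptyset,\dots,\emptyset)$. The *rank* of a tuple is
$$\bigoplus_i\rho_{f(i)}(D_i)=\lambda+p,$$
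where $\lambda$ is zero or a limit and $p$ is finite. Let $\lambda^*$ be the largest $\lambda$ on the list. The counter is
$$\lambda^*+\Bigl(\sum(n+1)^p-1\Bigr),$$
where the sum ranges over the tuples with $\lambda=\lambda^*$. Its initial value is $\theta$.

The learner selects the first tuple with $\lambda=\lambda^*$ and conjectures $H=\bigcup_i\mathrm{cl}_{f(i)}(D_i)$. After each datum, it compares $H$ with all data seen and performs at most one update.

- If $H$ contains a negative example, it deletes the selected tuple.
- Otherwise, if $H$ omits a positive example $w$, it replaces the selected tuple by the $n$ tuples obtained by adding $w$ to one component.

An update that would empty the list is not performed.

Each replacement tuple has smaller rank than the selected one. Those that keep the limit part $\lambda^*$ contribute in total at most $n(n+1)^{p-1}<(n+1)^p$, and there are none if $p=0$. So every update lowers either $\lambda^*$ or the finite sum at the same $\lambda^*$. The counter decreases, and only finitely many updates occur.

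On an informant for $L=L_1\cup\dots\cup L_n$, where $L_i\in\mathcal L_{f(i)}$, the list always contains a tuple with $D_i\subseteq L_i$ for all $i$. Such a tuple has $H\subseteq L$, so it is never deleted. If it is replaced, one of its replacements has the same property. Hence no update is withheld, and the final conjecture agrees with the whole informant.

(b) Let $\mathcal T_e$ be the tree of all sequences
$$\sigma=((\xi_1,p_1),\dots,(\xi_t,p_t)),\qquad\alpha_e>\xi_1>\dots>\xi_t,\quad p_j\in N.$$
Put $\mathrm{ht}(\sigma)=\xi_t$, and give the root height $\alpha_e$. Code the trees by disjoint recursive subsets of $N$. Let $L_\sigma$ be the set of initial segments of $\sigma$, including the root and $\sigma$ itself. Put $\mathcal L_e=\{L_\sigma\mid\sigma\in\mathcal T_e\}$.

We can decide whether a finite set $D$ lies in some member of $\mathcal L_e$. If it does, we can compute the least such member $L_\sigma$, and we put $\rho_e(D)=1+\mathrm{ht}(\sigma)$. Otherwise its closure is $N$, and we put $\rho_e(D)=0$. Since $1+\alpha_e=\alpha_e$, the family is effectively $\alpha_e$-elastic.

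Let $\mathbf M$ identify $\mathcal U_f$ from informants with counter $\mathbf F$. Suppose that a finite informant segment $\pi$ is consistent with $L=\bigcup_iL_{\sigma_i}$, where $\sigma_i\in\mathcal T_{f(i)}$, and that $\mathbf M(\pi)$ is a grammar for $L$. We claim that
$$\mathbf F(\pi)\ge\bigoplus_i\mathrm{ht}(\sigma_i),$$
and argue by induction on the right side.

Let $\eta$ be smaller than this sum. By (N3), there are $i$ and $\xi<\mathrm{ht}(\sigma_i)$ such that replacing $\mathrm{ht}(\sigma_i)$ by $\xi$ leaves the sum at least $\eta$. Extend $\sigma_i$ by $(\xi,p)$, choosing $p$ so that the new node neither belongs to $L$ nor occurs in $\pi$. The resulting union $L'$ differs from $L$ and is consistent with $\pi$.

On an informant for $L'$ that extends $\pi$, the learner outputs a grammar for $L'$ at some longer segment $\pi'$. By induction, $\mathbf F(\pi)>\mathbf F(\pi')\ge\eta$. This proves the claim. Taking every $\sigma_i$ to be a root gives $\mathbf F(\Lambda)\ge\theta$. □

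For unions of $n$ pattern languages, the bound $\omega\cdot(n-1)$ of [2] saves one $\omega$ by postponing the first conjecture. Part (b) shows that this saving is not available for all effectively $\omega$-elastic families.

## 6 Conclusion

The ordinals $\omega^n$ and $\omega\cdot n$ are the first instances of two exact laws. From informants, the elasticity bounds of the components are added. From texts, their leading exponents are added, and their leading coefficients combine into a Ramsey-type number. Theorem 16(a) applies to the families of Theorem 10, so the whole gap between the two laws occurs within a single class of unions.

Effectiveness was used only to make the learners and counters computable. Without it, the same proofs give the same exact values for arbitrary learners, arbitrary classes, and all countable limit ordinals.

For infinite successor ordinals, Theorem 6 still applies, and Theorems 10 and 13 determine the leading term of the worst case from texts. We have not determined its lower terms, nor the exact worst case for finite elasticity bounds. Our learners are also class comprising, since they may conjecture intersections that lie outside $\mathcal U_f$. We leave open the cost of requiring every conjecture to belong to $\mathcal U_f$.
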